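# Cost-aware Cascading Bandits: A Short Proof of the Regret Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the main theorem of Zhou, Gan, Yang and Shen (2018), the logarithmic regret bound for the CC-UCB algorithm, with the same leading constant. The proof charges regret to individual pulls. Unless a confidence interval fails, a pull of an arm with $n$ earlier samples is charged only if it occurs at a time exponential in $n$. For an unprofitable arm, the horizon then allows only $O(\log T)$ charges. For a profitable arm, that pull has expected time $O(n)$, and Markov's inequality bounds the total charge by a constant. The argument also proves the optimality of the offline policy, allows tied arms, and recovers the recent inverse-gap bound of Tamakoshi and Ito.

## 1 Introduction

In this paper, we revisit the cost-aware cascading bandits model of Zhou, Gan, Yang and Shen [1]. In every step, a learner tries some of $K$ arms one after another and pays a random cost for each. It earns one unit if a trial succeeds. An arm is *good* if its success probability exceeds its mean cost, and *bad* otherwise. The main result of [1] (Theorem 2 there and here) says that, under CC-UCB, each bad arm contributes an explicit multiple of $\log T$ to the regret, and everything else contributes a constant.

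The difficult part of the original proof is to show that the good arms are misordered only $O(1)$ times in expectation. It uses auxiliary Bernoulli variables along a random time change, a concentration bound for their sums, and a second-moment estimate for the number of confidence failures. None of these is needed below. Our contributions are as follows.

1) A single inequality, valid for every list, bounds the regret by charges attached to the pulled arms (Lemma 1). It replaces both the exchange argument for the offline policy and the case analysis of the per-step regret in [1]. We never condition on the list being correctly ordered.

2) We index the charges by the number of earlier samples, so that one formula covers good and bad arms. The good arms then require only the mean of a waiting time (Lemma 4) and Markov's inequality.

3) The same formula improves the gap dependence from $1/\Delta_i^2$ to $1/\Delta_i$ and gives a gap-free bound (Corollary 1). These rates are due to [2]; here they follow from one summation.

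## 2 Related Literature

Cascading bandits were introduced in [3]. The cost-aware model, the algorithm and both theorems below come from [1]. We keep two ingredients of that analysis. One is the confidence event, which is standard for UCB algorithms [4]. The other is the observation that a listed arm is pulled whenever all other arms have state 0. The lower bound in [1] is a separate result and is not treated here.

The closest later work is by Tamakoshi and Ito [2]. They analyze CC-UCB through intermediate policies, which reorder the remaining list and remove bad arms one position at a time. Our argument compares the played list with the optimal value directly. Our account of [2] rests on its abstract, and we have not consulted the journal version [5] of [1].

The offline problem is a case of Weitzman's search problem [6]. Lemma 1 adapts the amortization proof of his rule given by Kleinberg, Waggoner and Weyl [7], keeping track of the loss when the order is wrong. In a contextual search model, Belloni, Chen and Wei [8] likewise bound the regret of an optimistic index policy by estimation errors on the queried arms, and obtain $\tilde O(\sqrt T)$ regret.

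Sarıtaç and Tekin [9] proved bounded regret when every arm is observed with positive probability under every action. Like [1], they use a high-probability linear lower bound on the sample counts. This is the step that our waiting-time argument avoids.

The only external result we use is Hoeffding's inequality: the average of $n$ i.i.d. variables in $[0,1]$ differs from their mean by more than $x$ with probability at most $2e^{-2nx^2}$.

## 3 System Model and Problem Formulation

In step $t$, arm $i\in[K]$ has a state $X_{i,t}\in\{0,1\}$ with mean $\theta_i$ and a cost $Y_{i,t}\in[0,1]$ with mean $c_i$. The pairs $(X_{i,t},Y_{i,t})$ are independent across arms and steps, and identically distributed in $t$.

Within a step, the learner pulls distinct arms sequentially and sees the pair of each pulled arm. Its net reward $r_t$ is the indicator that some pulled arm has state 1, minus the costs paid. Let $V^*$ be the largest expected net reward attainable in one step when the distributions are known. The regret is
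$$R(T):=\sum_{t=1}^T\big(V^*-\mathbb E[r_t]\big).$$

As in [1], we assume the following throughout.

**Assumption 1.** There is a known $\epsilon>0$ such that $c_i>\epsilon$ for every $i\in[K]$. Moreover, $\theta_i\ne c_i$ for every $i\in[K]$.

Put $\rho_i:=\theta_i/c_i$. Let $I^*$ list the arms with $\rho_i>1$ in nonincreasing order of $\rho_i$, with ties broken arbitrarily.

## 4 Optimal Offline Policy

This section concerns a single step, so we omit $t$. A list is *played* by pulling its arms in order until a state 1 appears.

**Theorem 1** ([1]). *Playing $I^*$ attains $V^*$.*

We represent giving up by an extra arm $0$ with $X_0=Y_0=1$, so that $\theta_0=c_0=\rho_0=1$. A learner who would stop without a success pulls arm $0$ instead, which leaves the net reward unchanged. In particular, arm $0$ is appended to every list.

For an arm $i$ on a list, define
$$b_i:=\max\{\rho_j:\ 0\le j\le K,\ j\text{ is not listed before }i\},\qquad d_i:=c_i-\frac{\theta_i}{b_i}.$$
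Thus $b_i$ is the best ratio still available when $i$ is reached, counting unlisted arms. We call $d_i$ the *charge* of $i$. Since $b_i\ge\max\{1,\rho_i\}$, we have $0\le d_i\le c_i$.

**Lemma 1.** *Playing any list gives $V^*-\mathbb E[r]\le\mathbb E\big[\sum_{i\text{ pulled}}d_i\big]$.*

**Proof of Lemma 1 and Theorem 1.** Pulls after a success only add cost, so it suffices to consider policies that stop at the first success. Let $A_i$ indicate that arm $i$ is pulled. It is independent of $(X_i,Y_i)$, because the decision precedes the observation. Every step now ends in exactly one success, so
$$\sum_{i=0}^K A_iX_i=1,\qquad \mathbb E[r]=1-\sum_{i=0}^Kc_i\,\mathbb E[A_i].$$
Let $M:=\max\{\rho_j:0\le j\le K,\ X_j=1\}\ge1$ and $V:=1-\mathbb E[1/M]$. Neither depends on the policy. The two identities give
$$V-\mathbb E[r]=\sum_{i=0}^K\mathbb E\Big[A_i\Big(c_i-\frac{X_i}{M}\Big)\Big].\tag{1}$$

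Each term of (1) is nonnegative. This is clear if $\theta_i=0$. Otherwise $X_i/M\le X_i/\rho_i$, and $\mathbb E[A_iX_i/\rho_i]=c_i\mathbb E[A_i]$. Hence $V^*\le V$.

Now suppose a list is played. If $A_i=1$, all arms before $i$ have state 0, so $M\le b_i$. The $i$th term of (1) is therefore at most $\mathbb E[A_i(c_i-X_i/b_i)]=d_i\mathbb E[A_i]$. This proves the lemma.

On the list $I^*$, every arm, including arm $0$, has $b_i=\rho_i$. All charges vanish, which proves the theorem. ∎

## 5 Online Policy

### 5.1 Algorithm and Upper Bound

Fix $\alpha\ge3/2$. Let $N_{i,t}$ be the number of pulls of arm $i\in[K]$ before step $t$, and let $\hat\theta_{i,t}$ and $\hat c_{i,t}$ be the averages of the states and costs seen in those pulls. Set
$$u_{i,t}:=\sqrt{\frac{\alpha\log t}{N_{i,t}}},\qquad U_{i,t}:=\hat\theta_{i,t}+u_{i,t},\qquad L_{i,t}:=\max\{\hat c_{i,t}-u_{i,t},\epsilon\}.$$

**Algorithm 1** (CC-UCB [1]). In step 1, pull every arm once. In each step $t\ge2$, play the list $I_t$ of the arms with $U_{i,t}/L_{i,t}>1$, sorted by this index from largest to smallest.

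Counting the initialization as $K$ steps would change only the additive constant below. The statement in [1] also leaves one condition implicit.

**Assumption 2.** If $\theta_j=1$ for some $j\in[K]$, then $\rho_j\le\rho_i$ for all $i\in I^*$.

This is vacuous when every $\theta_j<1$. It excludes no case covered by the proof in [1], which divides by $\prod_{j\ne i}(1-\theta_j)$ for each $i\in I^*$ other than the first. Appendix B shows that the theorem can fail without it.

**Theorem 2** ([1]). *For $i\in[K]\setminus I^*$, let $\Delta_i:=c_i-\theta_i$. Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$R(T)\le\sum_{i\in[K]\setminus I^*}c_i\,\frac{16\alpha\log T}{\Delta_i^2}+O(1),$$
*where the last term does not depend on $T$.*

### 5.2 Analysis of the Upper Bound

For $t\ge2$, let $\mathcal E_t$ be the event that $|\hat\theta_{i,t}-\theta_i|>u_{i,t}$ or $|\hat c_{i,t}-c_i|>u_{i,t}$ for some $i\in[K]$. Let $\mathcal E_1$ be the whole sample space. Write $b_{i,t}$ and $d_{i,t}$ for the quantities of Section 4 computed for $I_t$.

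**Lemma 2.** $\sum_{t\ge1}\mathbb P(\mathcal E_t)\le\psi:=1+3K$.

**Proof.** The successive observations of an arm are i.i.d. Apply Hoeffding's inequality to each of the $2K$ averages and each of the at most $t$ possible sample sizes. For $t\ge2$ this gives $\mathbb P(\mathcal E_t)\le4Kt^{1-2\alpha}\le4K/t^2$. Finally, $\sum_{t\ge2}t^{-2}<3/4$. ∎

**Lemma 3.** *Outside $\mathcal E_t$, every arm of $I^*$ is listed, $d_{0,t}=0$, and $d_{i,t}\le4u_{i,t}$ for every listed $i\in[K]$.*

**Proof.** We omit $t$. For all $j\in[K]$, using $c_j>\epsilon$, we have
$$\theta_j\le U_j\le\theta_j+2u_j,\qquad c_j-2u_j\le L_j\le c_j.\tag{2}$$
Hence $U_j/L_j\ge\rho_j$. All arms of $I^*$ are therefore listed, so $b_0=1$ and $d_0=0$.

The index of a listed arm $i$ exceeds 1 and is at least the index of any arm not listed before it. Thus $1\le b_i\le U_i/L_i$, and
$$c_i-2u_i\le L_i\le\frac{U_i}{b_i}\le\frac{\theta_i}{b_i}+2u_i.\qquad ∎$$

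For $n\ge1$, let $S_{i,n}$ be the step in which arm $i$ is pulled with exactly $n$ earlier samples, or $\infty$ if there is no such step. Equivalently,
$$S_{i,n}=\sum_{t\ge1}\mathbf 1(N_{i,t}\le n).$$

**Lemma 4.** *There is a constant $a$ such that $\mathbb E[S_{i,n}]\le an$ for all $i\in I^*$ and $n\ge1$.*

**Proof.** Suppose that $p:=\prod_{j\in[K]}(1-\theta_j)>0$; Appendix A treats the boundary case $p=0$. The event $G_t:=\bar{\mathcal E}_t\cap\{N_{i,t}\le n\}$ is determined before step $t$. On $G_t$, arm $i$ is listed, so it is pulled with conditional probability at least $p$. At most $n$ pulls of $i$ have $1\le N_{i,t}\le n$. Hence $p\sum_t\mathbb P(G_t)\le n$, and
$$\mathbb E[S_{i,n}]\le\sum_t\mathbb P(\mathcal E_t)+\sum_t\mathbb P(G_t)\le\psi+\frac np.$$
We may take $a=\psi+1/p$. ∎

**Proof of Theorem 2.** Extend the definition of the gap to all $i\in[K]$ by
$$\Delta_i:=\min\Big\{c_i-\frac{\theta_i}{\rho_j}:\ j\in I^*\cup\{0\},\ \rho_j>\rho_i\Big\}>0,\qquad \lambda_i:=\frac{\Delta_i^2}{16\alpha}.$$
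For a bad arm the minimum is attained at $j=0$, so it equals $c_i-\theta_i$ as before. Every nonzero charge of arm $i$ belongs to the displayed set, and so is at least $\Delta_i$. If the set is empty, arm $i$ is never charged, and we omit it from the sums below.

Consider the pull of arm $i$ in step $t=S_{i,n}$. If $\mathcal E_t$ does not occur and the charge is nonzero, Lemma 3 gives $\Delta_i\le4\sqrt{\alpha\log t/n}$. That is,
$$S_{i,n}\ge e^{\lambda_in}.$$

Now condition on the history before each step. On $\mathcal E_t$, the regret of the step is at most $K+1$. Outside $\mathcal E_t$, apply Lemma 1: arm $0$ has no charge, and a charge of arm $i$ is at most $c_i$. Grouping the pulls by arm and by number of earlier samples, we obtain
$$R(T)\le(K+1)\psi+\sum_{i\in[K]}\ \sum_{n\ge1}c_i\,\mathbb P\big(e^{\lambda_in}\le S_{i,n}\le T\big).\tag{3}$$

For a bad arm, the event in (3) is empty when $n>(\log T)/\lambda_i$. Its inner sum is thus at most $16\alpha c_i(\log T)/\Delta_i^2$.

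For a good arm, Markov's inequality and Lemma 4 bound the inner sum by $c_i\sum_{n\ge1}an\,e^{-\lambda_in}$. This is finite and does not depend on $T$. ∎

**Remark.** The ratios $\rho_i$ need not be distinct, whereas the constants in [1] involve the reciprocals of their consecutive differences. If the mean costs are known and $L_{i,t}$ is replaced by $c_i$, the proof of Lemma 3 gives $d_{i,t}\le2u_{i,t}$. The constant 16 then becomes 4, as noted in [1].

The rates of [2] follow from the same count.

**Corollary 1.** *Under the hypotheses of Theorem 2,*
$$R(T)\le\sum_{i\in[K]\setminus I^*}\frac{32\alpha\log T}{\Delta_i}+O(1)\qquad\text{and}\qquad R(T)\le8K\sqrt{\alpha T\log T}+(K+1)\psi.$$

**Proof.** By Lemma 3, the factor $c_i$ in any term of (3) may be replaced by $4\sqrt{\alpha\log T/n}$. The sum of these factors over $n\le m$ is at most $8\sqrt{\alpha m\log T}$. For the first bound, make the replacement for the bad arms only, with $m=(\log T)/\lambda_i$. For the second, make it for all arms with $m=T$, which suffices because $S_{i,n}\ge n$. ∎

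## 6 Conclusions

We derived the regret bound of CC-UCB from one fact: while the confidence intervals hold, a pull with $n$ earlier samples is free of charge unless it comes exponentially late. The horizon limits such pulls for bad arms, and a first moment limits them for good arms. Concentration enters only to validate the confidence intervals.

## Appendix A: Proof of Lemma 4 When Some $\theta_j=1$

An arm that always succeeds blocks the arms behind it. We show that it can block $i\in I^*$ only while its own sample count is $O(N_{i,t})$.

Define $\mathcal E'_t\supseteq\mathcal E_t$ in the same way as $\mathcal E_t$, with the radii multiplied by $0.9$. The proof of Lemma 2 gives $\mathbb P(\mathcal E'_t)\le4Kt^{1-1.62\alpha}$. Since $1.62\alpha>2$, the sum $\psi':=\sum_t\mathbb P(\mathcal E'_t)$ is finite.

Fix $i\in I^*$ and let $G'_t:=\bar{\mathcal E}'_t\cap\{N_{i,t}\le n\}$. On $G'_t$, let $j$ be the first listed arm that either equals $i$ or has $\theta_j=1$. Omitting $t$, we have $U_i\ge\theta_i+u_i/10$ and $L_i\le c_i\le1$. Together with (2), this gives
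$$\rho_i+\frac{u_i}{10}\le\frac{U_i}{L_i}\le\frac{U_j}{L_j}=\rho_j+\frac{c_jU_j-\theta_jL_j}{c_jL_j}\le\rho_j+\frac{4u_j}{\epsilon^2}.$$
By Assumption 2, $\rho_j\le\rho_i$. Hence $u_i\le40u_j/\epsilon^2$, and so $N_{j,t}\le Cn$ with $C:=1600/\epsilon^4$.

Arm $j$ is pulled with conditional probability at least $q:=\prod_{k:\theta_k<1}(1-\theta_k)>0$. Over all arms, at most $KCn$ pulls are made with between $1$ and $Cn$ earlier samples. Thus $q\sum_t\mathbb P(G'_t)\le KCn$, and $\mathbb E[S_{i,n}]\le(\psi'+KC/q)\,n$. ∎

## Appendix B: Why Assumption 2 Is Needed

Take $K=2$ and $\theta_1=\theta_2=1$, with deterministic costs $c_1=1/4$ and $c_2=1/2$. Both arms are good, so the bound of Theorem 2 would read $R(T)=O(1)$.

After initialization, both arms are always listed and only the first is pulled. If arm 2 were pulled finitely often, its index would tend to infinity while the index of arm 1 tended to 4. It would then be pulled again, a contradiction. Each step that pulls arm 2 loses $1/4$, so $R(T)\to\infty$.

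The proof also supplies the corrected statement for such instances. Inequality (3) does not use Assumption 2, and Appendix A applies to each good arm whose ratio is at least that of every arm with $\theta_j=1$. The remaining good arms can be bounded in (3) exactly as the bad arms are. So Theorem 2 holds under Assumption 1 alone once these arms are added to its sum, with $\Delta_i$ as defined in its proof.
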